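\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem*{asZ}{Assumption Z}
\newtheorem*{asH}{Assumption H}
\newtheorem*{asR}{Assumption R}
\newtheorem*{asC}{Assumption C}
\newtheorem*{conS}{Condition S$_1$}
\newtheorem*{conSS}{Condition S$^*$}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{On Rank Linearity, Stochastic Dominance,\\ and Bounds on Treatment Effects:\\ Short Proofs and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the theorem of Han and Xu (2023) that two-way preservation of stochastic dominance between potential outcomes is equivalent to rank linearity. We show that the printed statement is true only where its hypothesis cannot be met, and we give a short proof of the correct equivalence, which has an intercept. The proof rests on the fact that a linear order isomorphism commutes with absolute values. For continuous outcomes, it yields rank linearity itself once the mixing weights are not required to have equal mass. We also prove Han and Xu's bounds on treatment effects, exactly as stated, in a few lines.
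\end{abstract}

\section{Introduction}

This paper studies what the preservation of first-order stochastic dominance (FOSD) implies about two potential outcomes $Y_0$ and $Y_1$. Han and Xu (2023), henceforth HX, give two answers. Their Theorem 2.1 derives bounds on a counterfactual distribution from one-way preservation. Their Theorem 3.3, which they single out as a main contribution and which has by far the longer proof, characterizes two-way preservation. Let $F_d(\cdot|t)$ be the CDF of $Y_d$ for compliance type $t$. The theorem states that, under a spanning hypothesis, $Y_0$ and $Y_1$ induce the same FOSD ordering on mixtures of types if and only if
\begin{equation}\label{eq:RL}
F_0(\cdot|t)=\lambda(\cdot)F_1(\psi(\cdot)|t)
\end{equation}
for all $t$, for some $\lambda>0$ and some strictly increasing $\psi$. HX call this \emph{rank linearity}. It relaxes the rank similarity of Chernozhukov and Hansen (2005), under which $\lambda=1$ and $\psi$ is the counterfactual mapping of Vuong and Xu (2017).

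Our goal is to prove both results simply. The bounds need no change, but the characterization does. When types are integrated against Lebesgue measure, its hypothesis is never satisfied, so the printed theorem has a three-line proof and no content. On every type space where the hypothesis can be satisfied, the theorem is false (Proposition \ref{prop:printed}). What we prove in its place is that two-way preservation is equivalent to a relation of the form
\begin{equation}\label{eq:RA}
F_0(\cdot|t)=\kappa(\cdot)+\lambda(\cdot)F_1(\psi(\cdot)|t).
\end{equation}
Theorem \ref{thm:general} gives the precise statement for arbitrary outcomes, under a weaker spanning hypothesis. Theorem \ref{thm:cont} shows that $\psi$ is strictly increasing for continuous outcomes, and identifies the version of preservation that is equivalent to \eqref{eq:RL}.

The argument of HX compares polar cones on finite grids, takes a limit as the grid is refined, and extends the result through a Dirac-type kernel. Ours uses none of these steps. Two-way preservation says that the linear map $T$ taking a difference of $Y_1$-mixtures to the corresponding difference of $Y_0$-mixtures is an order isomorphism. Hence $T|f|=|Tf|$. A compactness argument then shows that $f\mapsto Tf(y)$ is a multiple of evaluation at a single point.

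This mechanism is classical in the theory of continuous functions. It goes back to Kakutani (1941) and Kaplansky (1947). Leung and Li (2013) represent linear order isomorphisms of quite general spaces of continuous functions as weighted compositions, and Kandi\'c and Roelands (2026) study related maps for absolutely continuous functions on compact intervals. Our spaces contain no nonzero constants and may contain functions with jumps, and we prove what we need directly. The covering argument in Lemma \ref{lem:eval} is the usual one for ideals of continuous functions (Gillman and Jerison (1960)). Its last step is the usual proof that a positive functional on a Banach lattice is bounded (Aliprantis and Burkinshaw (1985)). The intercept has the same origin as the additive constants in the uniqueness theorem of Dubra, Maccheroni, and Ok (2004).

In a later version of their paper, Han and Xu (2025, Lemma 2.1) state a different characterization. It derives rank similarity from a stronger preservation condition, but also assumes that the two rank distributions already agree on a spanning family of mixtures. Corollary \ref{cor:RS} shows that no such agreement needs to be assumed in our setting.

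Section 2 treats the bounds and Section 3 the characterization. The Appendix contains the proofs. Throughout, we condition on a value of the covariates and drop it from the notation.

\section{One-Way Preservation and Bounds on Treatment Effects}

Let $D\in\{0,1\}$ be the treatment, $Y=Y_D$ the observed outcome, and $Z\in\{z_1,\dots,z_L\}$ the instrument. Write $p_\ell=P[D=1|Z=z_\ell]$ and $G_{d\ell}=P[Y_d\le\cdot\,|D=1,Z=z_\ell]$.

\begin{asZ} $Z\perp Y_d$ for $d=0,1$. \end{asZ}

\begin{conS} For all probability vectors $w,\tilde w\in\R^L$, the inequality $\sum_\ell w_\ell G_{1\ell}\le\sum_\ell\tilde w_\ell G_{1\ell}$ implies $\sum_\ell w_\ell G_{0\ell}\le\sum_\ell\tilde w_\ell G_{0\ell}$. \end{conS}

\begin{theorem}[HX, Theorems 2.1 and A.1]\label{thm:bounds}
Let Assumption Z and Condition S$_1$ hold, and let $\gamma\in\R^L$ satisfy $\sum_\ell\gamma_\ell=0$ and $\sum_\ell\gamma_\ell p_\ell=1$. If
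\[
P[Y\le\cdot\,|D=1]\le\sum_\ell\gamma_\ell P[Y\le\cdot\,,D=1|Z=z_\ell],
\]
then
\[
P[Y_0\le\cdot\,|D=1]\le-\sum_\ell\gamma_\ell P[Y\le\cdot\,,D=0|Z=z_\ell].
\]
The same holds with both inequalities reversed, and hence with both replaced by equalities.
\end{theorem}

HX sort the $\gamma_\ell$ by sign, build two normalized mixtures, and then undo the construction. We perturb the uniform weights instead, which gives both bounds and point identification at once. Assumption Z is used as in their proof.

\section{Two-Way Preservation and Rank Linearity}

\subsection{Introducing the Conditions}

The type $\eta$ takes values in a measure space $(\mathcal T,dt)$, and $F_d(y|t)=P[Y_d\le y|\eta=t]$ is measurable in $t$. For integrable $c:\mathcal T\to\R$, let
\[
F_d^c(y)=\int c(t)F_d(y|t)\,dt,
\]
and let $P_d^c$ be the signed measure with this distribution function. Note that $F_d^c(\infty)=\int c$. A \emph{weight} is a function $w\ge0$ with $\int w=1$. We fix one weight $w_0$.

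\begin{conSS} For all weights $w$ and $\tilde w$, we have $F_1^w\le F_1^{\tilde w}$ if and only if $F_0^w\le F_0^{\tilde w}$. \end{conSS}

We write \textbf{Condition S$^{**}$} for the same requirement on all nonnegative integrable $w$ and $\tilde w$, whatever their masses. Theorem 3.3 of HX asserts that Condition S$^*$ is equivalent to \eqref{eq:RL} under the following hypothesis.\footnote{The printed hypothesis mixes the subscripts $1$ and $d$. We impose it for both outcomes, as in the discrete version in HX's appendix. Proposition \ref{prop:printed} applies equally if it is imposed for $d=1$ only; see also Remark \ref{rem:both}.}

\begin{asH} For $d=0,1$, every CDF on $\R$ equals $F_d^c$ for some $c$. \end{asH}

\begin{proposition}\label{prop:printed}
(i) If $dt$ is $\sigma$-finite, Assumption H fails for each $d$. (ii) If a family $F_1(\cdot|t)$ satisfies Assumption H, then so does
\begin{equation}\label{eq:counter}
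F_0(\cdot|t)=\tfrac12F_1(\cdot|t)+\tfrac12F_1^{w_0}(\cdot),
\end{equation}
and this pair satisfies Condition S$^*$ but not rank linearity.
\end{proposition}

Case (ii) does occur: take counting measure and one type for each CDF. The failure is also visible with two types.

\begin{example}[Binary Outcomes]
Let $Y_d\in\{0,1\}$. Across two types, let $F_1(0|t)$ take the values $(1/4,3/4)$ and $F_0(0|t)$ the values $(1/3,2/3)$. Each family spans all distributions on $\{0,1\}$. Both inequalities in Condition S$^*$ say that $\tilde w$ gives the second type at least as much mass as $w$ does. But $(1/3,2/3)$ is proportional neither to $(1/4,3/4)$ nor to $(1,1)$, so \eqref{eq:RL} fails. Thus the discrete version of HX's theorem also needs correction.
\end{example}

\subsection{Characterizing the Conditions}

Call a Borel set $B$ \emph{$d$-null} if $P_d^w(B)=0$ for every weight $w$. No signed mixture can charge such a set, so we ask only that the remaining distributions be spanned.

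\begin{asR} For $d=0,1$, every probability distribution on $\R$ that vanishes on the $d$-null sets equals $P_d^c$ for some $c$. \end{asR}

Assumption R follows from Assumption H, and also from HX's rank condition for finitely supported outcomes. It is still a strong assumption, but it is compatible with Lebesgue measure. For example, if $Y_1=\eta$ is standard normal, then $P_1^c$ has density $c$, so Assumption R holds for $d=1$. The family \eqref{eq:counter} has the same signed mixtures, so it satisfies the assumption for $d=0$.

A \emph{cutoff} $s$ is one of the symbols $x$, $x-$ (with $x\in\R$), or $\infty$. Accordingly, $f(s)$ is a value of $f$, a left limit, or the limit at $\infty$.

\begin{theorem}\label{thm:general}
Let Assumption R hold. Condition S$^*$ holds if and only if, for each $d\in\{0,1\}$ and $y\in\R$, there are $\kappa\in\R$, $\lambda\ge0$, and a cutoff $s$ such that
\begin{equation}\label{eq:general}
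F_d^w(y)=\kappa+\lambda F_{1-d}^w(s)\qquad\text{for every weight }w.
\end{equation}
Condition S$^{**}$ holds if and only if the same is true with $\kappa=0$.
\end{theorem}

Under counting measure, $w$ may be the indicator of one type, so \eqref{eq:general} holds type by type. The slope $\lambda$ is positive unless $F_d^w(y)$ is constant in $w$. However, the cutoff need not increase with $y$, even under Assumption H and Condition S$^{**}$.

\begin{example}[Exchanging Two Intervals]\label{ex:swap}
Take counting measure and one type for each CDF $F_1(\cdot|t)$ with $F_1(0|t)\ge1/2$. Let $\psi$ exchange $[0,1)$ and $[1,2)$ by translation and fix all other points. Let $\lambda=1/2$ on $(-\infty,1)$ and $\lambda=1$ elsewhere. Then \eqref{eq:RL} defines a CDF $F_0(\cdot|t)$, and Condition S$^{**}$ holds. For any CDF $F$, both $1_{[0,\infty)}$ and $(F+1_{[0,\infty)})/2$ are types, which gives Assumption H for $d=1$. It follows for $d=0$ because $f\mapsto\lambda\cdot(f\circ\psi)$ is a bijection on the distribution functions of finite signed measures. Evaluating on point masses shows that no other $\psi$ can satisfy \eqref{eq:RA}.
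\end{example}

Continuous outcomes rule this out.

\begin{asC} The type $\eta$ has a strictly positive density with respect to $dt$, and the marginal CDFs of $Y_0$ and $Y_1$ are continuous and strictly increasing on $\R$. \end{asC}

\begin{theorem}\label{thm:cont}
Let Assumptions R and C hold. Condition S$^*$ holds if and only if \eqref{eq:RA} holds for almost every $t$, for some strictly increasing bijection $\psi$ of $\R$ and some continuous $\kappa$ and $\lambda>0$. Condition S$^{**}$ holds if and only if the same is true with $\kappa=0$, which is rank linearity.
\end{theorem}

Conditional CDFs are defined only up to a null set of types, so versions can be chosen for which the identity holds at every $t$. Rank similarity, which says that the ranks $F_{Y_0}(Y_0)$ and $F_{Y_1}(Y_1)$ have the same law given $\eta$, corresponds to the still stronger condition of Han and Xu (2025).

\begin{corollary}\label{cor:RS}
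Under Assumptions R and C, rank similarity holds if and only if $F_1^c\le a$ is equivalent to $F_0^c\le a$ for all integrable $c$ and all constants $a\ge0$.
\end{corollary}

\begin{remark}[The Original Argument]
The counterexamples correspond to two steps in HX's proof. First, their cones lie in the hyperplane $\sum_k\delta_k=0$, so the polar cones contain the line through $(1,\dots,1)$. Generators can be matched only modulo this line, which produces $\kappa$. Second, the signed mixture of $F_0(\cdot|t)$ that corresponds to a point mass for $Y_1$ is taken to be a CDF. In Example \ref{ex:swap} it need not be monotone. HX's bounds do not depend on either step.
\end{remark}

\begin{remark}[Spanning for Both Outcomes]\label{rem:both}
Spanning for $d=1$ alone does not give \eqref{eq:general}. Let $F_1$ satisfy Assumption H. Let $Y_0$ equal $-e^{-Y_1}$ or $e^{Y_1+V}$ according to an independent fair coin, where $V$ is an independent standard normal variable with CDF $\Phi$. Condition S$^*$ holds, because the negative half-line reproduces the ordering of $Y_1$ and convolution preserves FOSD. But $F_0^w(1)=\frac12+\frac12\int\Phi(-x)\,dF_1^w(x)$ is not an affine function of a single value of $F_1^w$.
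\end{remark}

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:bounds}}

The numbers $\delta_\ell=\gamma_\ell p_\ell-P[Z=z_\ell|D=1]$ sum to zero, and
\[
\Delta_d\equiv\sum_\ell\delta_\ell G_{d\ell}=\sum_\ell\gamma_\ell P[Y_d\le\cdot\,,D=1|Z=z_\ell]-P[Y_d\le\cdot\,|D=1].
\]
For small $\epsilon>0$, both $u=(1/L,\dots,1/L)$ and $u+\epsilon\delta$ are probability vectors. By Condition S$_1$ applied to them in either order, $\Delta_1\ge0$ implies $\Delta_0\ge0$, and $\Delta_1\le0$ implies $\Delta_0\le0$. By Assumption Z, $\sum_\ell\gamma_\ell P[Y_0\le\cdot\,|Z=z_\ell]=0$. So for $d=0$ the last sum in the display equals $-\sum_\ell\gamma_\ell P[Y\le\cdot\,,D=0|Z=z_\ell]$. \qed

\subsection{Proof of Proposition \ref{prop:printed}}

(i) Given $x\in\R$, Assumption H provides an $F_d^c$ that jumps at $x$. Hence $P[Y_d=x|\eta=t]>0$ on a set of types of positive measure. By $\sigma$-finiteness there is a strictly positive weight $w$. Then $P_d^w$ has an atom at every real number, which is impossible.

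(ii) We have $F_0^{c'}=F_1^c$ for $c'=2c-(\int c)w_0$, which gives Assumption H. For weights, $F_0^{\tilde w}-F_0^w=\frac12(F_1^{\tilde w}-F_1^w)$, which gives Condition S$^*$. Suppose \eqref{eq:RL} holds. Choose $y$ with $F_1^{w_0}(y)>0$, and then $c$ such that $F_1^c$ is a CDF vanishing at $\psi(y)$. Integrating \eqref{eq:RL} against $c$ gives $F_0^c(y)=0$. Integrating \eqref{eq:counter} gives $F_0^c(y)\ge\frac12F_1^{w_0}(y)>0$. \qed

\subsection{Proof of Theorem \ref{thm:general}}

Let $M_d=\{F_d^c:c\text{ integrable}\}$ and $M_d^0=\{F_d^c:\int c=0\}$, ordered pointwise. By Assumption R and the Jordan decomposition, $M_d$ consists of the distribution functions of all finite signed measures that vanish on the $d$-null sets. The subspace $M_d^0$ consists of those with $f(\infty)=0$. Let $M$ be any of these spaces. It has two closure properties.

\begin{itemize}
\item[(a)] \emph{If $f\in M$ and $\epsilon>0$, then $|f|$ and $f\wedge\epsilon\equiv\min(f,\epsilon)$ belong to $M$.} These functions are right-continuous, vanish at $\pm\infty$ when $f$ does, and have increments no larger in absolute value than those of $f$. So their measures are dominated by the variation measure of $f$.

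\item[(b)] \emph{If $f\in M$, then $\sum_n(f\wedge\epsilon_n)\in M$ for some sequence $\epsilon_n>0$.} Let $\|\cdot\|$ denote total variation. The increments of $f\wedge\epsilon$ and $f-f\wedge\epsilon$ never have opposite signs, so $\|f\wedge\epsilon\|=\|f\|-\|f-f\wedge\epsilon\|$. We state and use (b) \emph{only for $f\ge0$}. Then $f-f\wedge\epsilon\to f$ pointwise as $\epsilon\downarrow0$, so $\|f\wedge\epsilon\|\to0$ by lower semicontinuity of total variation. Choose $\|f\wedge\epsilon_n\|\le2^{-n}$; the corresponding series of measures converges in total variation.
\end{itemize}

\begin{lemma}\label{lem:eval}
Let $\Lambda:M\to\R$ be linear with $\Lambda|h|=|\Lambda h|$ for all $h$. Then there are $\lambda\ge0$ and a cutoff $s$ such that $\Lambda h=\lambda h(s)$ for all $h\in M$.
\end{lemma}

\begin{proof}
The functional $\Lambda$ is monotone, and its kernel $N$ is closed under absolute values. If $\Lambda=0$, take $\lambda=0$. Otherwise fix $f\ge0$ with $\Lambda f=1$. It suffices to find a cutoff $s$ with $f(s)>0$ at which every member of $N$ vanishes, because $h-(\Lambda h)f\in N$ then gives $\Lambda h=h(s)/f(s)$.

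Suppose there is none. Then for each cutoff $s$ there is a nonnegative $g_s\in N$ with $g_s(s)\ge f(s)$. Fix $\epsilon>0$. We have $f<g_x+g_{x-}+\epsilon$ near each $x\in\R$, $f<g_\infty+\epsilon$ near $\infty$, and $f<\epsilon$ near $-\infty$. By compactness of $[-\infty,\infty]$, some finite sum $g$ of the $g_s$ satisfies $f\le g+\epsilon$ on $\R$. Hence $f\le g+(f\wedge\epsilon)$, and so $\Lambda(f\wedge\epsilon)\ge1$. This holds for every $\epsilon>0$. By monotonicity, the value of $\Lambda$ at the sum in (b) exceeds every integer, a contradiction.
\end{proof}

Now assume Condition S$^*$. Every $c$ with $\int c=0$ is a positive multiple of a difference of two weights, so for such $c$,
\begin{equation}\label{eq:order}
F_1^c\ge0\iff F_0^c\ge0.
\end{equation}
Applying this to $\pm c$ shows that $F_1^c=0$ if and only if $F_0^c=0$. Thus $T:F_1^c\mapsto F_0^c$ is a well-defined linear bijection from $M_1^0$ to $M_0^0$ that preserves order in both directions. By (a), in either space $|f|$ is the least element above both $f$ and $-f$. Therefore
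\[
T|f|=|Tf|.
\]
Lemma \ref{lem:eval}, applied to $f\mapsto Tf(y)$, gives $F_0^c(y)=\lambda F_1^c(s)$ whenever $\int c=0$. Taking $c=w-w_0$ yields \eqref{eq:general} for $d=0$, with $\kappa=F_0^{w_0}(y)-\lambda F_1^{w_0}(s)$. The case $d=1$ is symmetric.

Under Condition S$^{**}$, \eqref{eq:order} holds for every integrable $c$. The same argument applies to $M_1$ and $M_0$, and taking $c=w$ gives $\kappa=0$.

Conversely, \eqref{eq:general} shows that $F_{1-d}^w\le F_{1-d}^{\tilde w}$ implies $F_d^w\le F_d^{\tilde w}$. When $\kappa=0$, the identity extends by scaling to $w$ of any mass, and so does the implication. \qed

\subsection{Proof of Theorem \ref{thm:cont}}

The ``if'' parts follow by integrating \eqref{eq:RA} against $\tilde w-w$, since $\lambda>0$ and $\psi$ is onto. We prove the ``only if'' parts.

By Assumption C, the $d$-null sets are the null sets of the law of $Y_d$, so all members of $M_d$ are continuous. For $a<x<b$, the \emph{bump}
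\[
P[Y_d\le\cdot\,|a<Y_d\le x]-P[Y_d\le\cdot\,|x<Y_d\le b]
\]
belongs to $M_d^0$, is positive on $(a,b)$, and vanishes elsewhere. Theorem \ref{thm:general} gives
\begin{equation}\label{eq:mix}
F_0^w(y)=\kappa(y)+\lambda(y)F_1^w(\psi(y))
\end{equation}
with $\psi(y)\in\R\cup\{\infty\}$, and with $\kappa=0$ under Condition S$^{**}$. Hence $Tf=\lambda\cdot(f\circ\psi)$ on $M_1^0$. Symmetrically, $T^{-1}h=\mu\cdot(h\circ\phi)$ on $M_0^0$ for some $\mu$ and $\phi$.

\emph{The map $\psi$ is a continuous bijection.} For each $y$, some $Tf$ is a bump around $y$, so $\lambda(y)>0$ and $\psi(y)$ is finite. The same holds for $\mu$ and $\phi$. Applying $T^{-1}T$ and $TT^{-1}$ to narrow bumps shows that $\psi\circ\phi$ and $\phi\circ\psi$ are the identity. If $f$ is a bump on $(a,b)$, then $\psi^{-1}((a,b))=\{Tf>0\}$ is open. So $\psi$ is continuous, and hence strictly monotone. On that open set $\lambda=Tf/(f\circ\psi)$, so $\lambda$ is continuous. By \eqref{eq:mix}, so is $\kappa$.

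\emph{The map $\psi$ is increasing.} Suppose it is decreasing, and put $I_y=(\psi(y),\psi(0)]$ for $y>0$. Since $F_0^w(y)\ge F_0^w(0)$, equation \eqref{eq:mix} gives
\[
\lambda(0)P_1^w(I_y)\le|\kappa(y)-\kappa(0)|+|\lambda(y)-\lambda(0)|\qquad\text{for every weight }w.
\]
The right side tends to zero as $y\downarrow0$. So there are $y_n>0$ with $|P_1^c(I_{y_n})|\le4^{-n}\int|c|$ for all $c$. By Assumption R, the distribution $\sum_{n\ge1}2^{-n}P[Y_1\in\cdot\,|Y_1\in I_{y_n}]$ equals some $P_1^c$. It gives $I_{y_n}$ mass at least $2^{-n}$, a contradiction for large $n$.

Finally, since \eqref{eq:mix} holds for every weight, \eqref{eq:RA} holds at all rational $y$ for all $t$ outside one null set. Right-continuity extends it to all $y$. \qed

\subsection{Proof of Corollary \ref{cor:RS}}

Rank similarity is \eqref{eq:RL} with $\lambda=1$ and $\psi=F_{Y_1}^{-1}\circ F_{Y_0}$, which implies the stated equivalence. Conversely, the case $a=0$ is Condition S$^{**}$, so Theorem \ref{thm:cont} gives \eqref{eq:RL}. Varying $a$ gives $\sup\lambda\cdot(f\circ\psi)=\sup f$ for every bump $f$. Letting the bump shrink to $\psi(y)$ shows that $\lambda(y)=1$. Averaging \eqref{eq:RL} over $\eta$ then gives $F_{Y_0}=F_{Y_1}\circ\psi$. \qed

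\end{document}
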